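# Worst-Case Overestimates of Monotonic Filtering Without Synchrony

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monotonic filtering is a safeguard against transient overestimates in distributed data collection. For devices that update simultaneously, Zainab, Audrito, Dasgupta and Beal bounded the count of an $N$ device network after a source switch by $2N$. This paper shows that no linear bound survives when devices update one at a time, and determines what replaces it. We retain a static graph, hop distances, a steady initial state and a single switch. If ties between parents are broken by least identifier, the worst-case count is $\Theta(N^2)$ when the devices repeat a fixed order, $2^{\Theta(N)}$ when the order may change between rounds, and $N^{\Theta(N)}$ under arbitrary fair schedules. Exponential growth already occurs on a planar graph of maximum degree five, with one device updating one position early in every third round. If devices instead keep their parent on ties, the three worst cases become $\Theta(N^{3/2})$, $\Theta(N^2)$ and $\Theta(N^2)$. No other tie-breaking rule improves these orders. Neither does any filter that accepts a child once it and its parent have kept their distance estimates and parents for a fixed number of updates.

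## I. Introduction

This paper determines how much protection *monotonic filtering* offers when devices do not update in lockstep. In distributed collection, each device estimates its distance to a source, selects a parent closer to the source, and reports its own value together with the reports of its children. This is the C block of aggregate computing [3]. It is self-stabilizing, but a value may be counted many times while the tree is changing.

Zainab, Audrito, Dasgupta and Beal [2] showed that one source switch can cause quadratic overestimates on a line. They proposed monotonic filtering, under which a parent accepts a report only if the child's distance estimate exceeds its own by exactly one. In [1] they proved a bound of $2N$ for general graphs. Their analysis is synchronous. The execution model of aggregate computing, however, interleaves the updates of different devices [3]. It is therefore natural to ask whether the bound extends to that model, perhaps with a larger constant.

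The closest earlier work is by Mo, Beal and Dasgupta [4], who found, before the filter was proposed, that transients in spanning-tree collection can duplicate values and produce exponential overestimates. Repeated duplication as a cause of exponential error is thus not our idea. Exponential errors have also been observed in simulations of multi-path collection [5], and asynchronous tree-based counting under random churn is modeled in [6]. For the distance estimates alone, [7] gives asynchronous convergence bounds and [8] gives exponential lower bounds on the number of steps. To our knowledge, the accumulates of the filtered algorithm have not previously been bounded under asynchrony.

We show that the linear bound fails even if all devices have the same period and differ only in phase. With ties broken by identifier, slight jitter at a single device makes the error exponential. We find the worst case for three classes of schedules and two tie-breaking rules, up to constant factors in the polynomial cases and constant factors in the exponent otherwise. Our examples meet all hypotheses of [1] except synchrony. The bounds also identify a remedy: keeping the current parent on ties makes the error at most quadratic under every schedule in this model.

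Section II gives the model. Section III studies distance estimates and builds two of the example networks. Section IV bounds the accumulates and proves the main result. Section V concludes.

## II. Preliminaries

The network is a connected undirected graph on $N\ge2$ nodes with distinct identifiers. We write $\mathcal N(i)$ for the neighbors of $i$ and $d_{ij}$ for hop distance. Every node carries the value $1$, so the correct total is $N$.

### A. The Algorithm

Node $i$ stores a distance estimate $\hat d_i$, a constraining node (or parent) $c_i$, and an accumulate $a_i$. Let $r$ be the source. When $i$ *fires*, it reads the current states of its neighbors and sets

$$\hat d_i=\begin{cases}0&i=r,\\ 1+\min_{j\in\mathcal N(i)}\hat d_j&i\ne r.\end{cases}\tag{1}$$

A neighbor attaining the minimum is a *minimizer*. The source sets $c_r=r$, and any other node chooses a minimizer as $c_i$. Using its updated estimate, $i$ then sets

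$$C_i=\{j\in\mathcal N(i): c_j=i,\ \hat d_j=\hat d_i+1\},\tag{2}$$

$$a_i=1+\sum_{j\in C_i}a_j.\tag{3}$$

The condition on estimates in (2) is the monotonic filter.

### B. The Synchronous Bound

The following assumption is in force throughout.

**Assumption 1.** Initially the network is in steady state for an old source $s\ne r$. That is, $\hat d_i=d_{is}$, the constraining nodes form a shortest-path tree rooted at $s$ with $c_s=s$, and $a_i$ is the size of the subtree of $i$. At all subsequent firings the source is $r$.

We quote the next result for comparison only.

**Theorem 1** ([1]). *Suppose $s$ is a node farthest from $r$ and is not adjacent to $r$. If all nodes fire simultaneously at every step, each reading the states of the preceding step, then no accumulate exceeds $2N$.*

### C. Definitions

From now on, one node fires at each step, and its new state is immediately visible to its neighbors.

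**Definition 1** (Schedules). A schedule is an infinite sequence of nodes. It is *fair* if every node occurs infinitely often. It is *round-based* if it is a concatenation of permutations of the nodes, called rounds $1,2,\dots$. It is *cyclic* if these permutations are all equal.

Cyclic schedules describe clocks with a common period and distinct phases. Every round-based schedule arises from simultaneous clocks by arbitrarily small perturbations of the firing times.

**Definition 2** (Tie-breaking). The *least-identifier rule* chooses the minimizer with the smallest identifier. A *sticky rule* keeps $c_i$ whenever it is still a minimizer, and otherwise chooses any minimizer.

The first rule amounts to minimizing pairs of estimate and identifier lexicographically. The second is used, for example, in the simulations of [6].

One might try to strengthen (2) by making parents wait before accepting a child. The next definition covers such variants.

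**Definition 3** (Patience). A *filter* is any rule for choosing $C_i\subseteq\mathcal N(i)$ in place of (2). It has *patience* $W$ if it includes every $j$ for which both of the following hold:

- $c_j=i$ and $\hat d_j=\hat d_i+1$;
- each of $i$ and $j$ has kept one estimate and one constraining node over its last $W+1$ firings, counting the present firing of $i$.

Monotonic filtering has patience $0$. It is the filter in use unless stated otherwise.

## III. Evolution of Distance Estimates

The estimates depend on neither the filter nor the tie-breaking rule.

### A. General Properties

We separate the influence of the two sources, using the standard monotonicity of asynchronous Bellman–Ford iterations [10]. Give each node auxiliary values, initially $o_i=d_{is}$ and $n_i=\infty$. A firing of $i\ne r$ sets

$$o_i=1+\min_{j\in\mathcal N(i)}o_j,\qquad n_i=1+\min_{j\in\mathcal N(i)}n_j.$$

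A firing of $r$ sets $o_r=\infty$ and $n_r=0$. Call $i$ *new* when $n_i<o_i$, and *old* otherwise.

**Lemma 1.** *At all times $\hat d_i=\min\{o_i,n_i\}$. The value $o_i$ never decreases, $n_i$ never increases, and a finite $n_i$ is at most $N-1$. In particular, a new node stays new.*

*Proof.* The identity holds initially and is preserved by (1). For $i\neq r$, the inequalities

$$o_i\le1+\min_{j\in\mathcal N(i)}o_j,\qquad n_i\ge1+\min_{j\in\mathcal N(i)}n_j$$

hold initially. While they hold, a firing of any node can only raise its $o$ and lower its $n$. This preserves the inequalities at the other nodes, and a firing node other than $r$ satisfies them with equality. Finally, induction over firings shows that when $k$ of the values $n_i$ are finite, each is at most $k-1$. ∎

For a cyclic schedule and adjacent nodes $i,j$, put $\delta(i,j)=0$ if $i$ precedes $j$ in the round, and $\delta(i,j)=1$ otherwise. Thus

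$$\delta(i,j)+\delta(j,i)=1.\tag{4}$$

In round $t$, node $j$ reads the state that $i$ produced in round $t-\delta(i,j)$, where round $0$ denotes the initial state. A path $P$ has length $|P|$ and *delay* $\delta(P)$, the sum of $\delta$ over its edges in the direction of travel.

**Lemma 2.** *Under a cyclic schedule, the value of $n_j$ after round $t$ is*

$$n_j(t)=\min\{|P|: P\text{ is a path from }r\text{ to }j,\ \delta(P)\le t-1\}.\tag{5}$$

*Proof.* We have $n_j(0)=\infty$ for all $j$. For $t\ge1$ we have $n_r(t)=0$ and, if $j\ne r$,

$$n_j(t)=1+\min_{i\in\mathcal N(j)} n_i(t-\delta(i,j)).$$

Induction over firings gives (5) with walks in place of paths. Deleting a cycle from a walk shortens it without increasing its delay. ∎

Each of our examples consists of a *core* with $h\le N/2$ nodes, including $r$, and a path of $N-h$ further nodes attached at $r$. The far end of this path is $s$, so $s$ is the node farthest from $r$. In each round this path fires after the core. We call such a network *padded*.

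**Lemma 3.** *Consider a padded network with a cyclic schedule, and a core node $j\ne r$ with $n_j(t)<\infty$. In round $t$ its estimate is $n_j(t)$. Its minimizers are exactly the penultimate nodes of the paths attaining (5).*

*Proof.* On the core, $o_i\ge h$ by Lemma 1, whereas a finite $n_i$ is at most $h-1$ by (5). Hence $\hat d_j=n_j(t)$, and a neighbor $i$ is a minimizer exactly when $n_i(t-\delta(i,j))=n_j(t)-1$. This says that some walk of length $n_j(t)$ and delay at most $t-1$ ends with the edge $ij$. Such a walk is shortest, so it is a path. ∎

**Lemma 4.** *In a cyclic execution, take disjoint blocks of consecutive firings, each within one round. Suppose no firing in these blocks changes an estimate. Then reordering within the blocks leaves the estimate and the minimizers of every firing unchanged.*

*Proof.* All firings of a block see the same vector of estimates, and each leaves that vector unchanged. This remains true in any order. ∎

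### B. A Counter

A *link* $L(D,g)$ consists of two internally disjoint paths from an entry node to an exit node. The *slow arc* has $D+1$ edges and the *fast arc* has $D+1+g$ edges. The nodes fire in order around this cycle: first the entry, then the fast arc up to and including the exit, then the interior of the slow arc from the exit backwards.

From entry to exit, the fast arc has delay $0$. On the slow arc the first edge has delay $0$ and each of the other $D$ edges has delay $1$. Taking the slow arc therefore saves $g$ hops at a cost of $D$ rounds.

In a *chain*, the exit of each link is the entry of the next. The remaining nodes of a link fire after all nodes of the preceding link. Each link adds $2D+g+1$ nodes.

Our first chain has savings that are powers of two. This idea comes from the classical exponential example for asynchronous Bellman–Ford [9, §15.4]. Here we also tune the delays, so that reports sent back along different paths arrive together.

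Fix integers $C\ge3$ and $M,B\ge1$, and put $D_m=C2^m-1$. The *counter* is a padded network whose core is a chain with junctions $r=z_M,z_{M-1},\dots,z_0$, together with $B$ leaves attached to $z_0$. Link $m$ is a copy of $L(D_m,2^m)$ from $z_{m+1}$ to $z_m$. The leaves fire after the chain. The core has at most $(2C+1)2^M+B$ nodes.

For $0\le\sigma<2^M$ with binary digits $\sigma_m$, let $P_\sigma$ be the path from $r$ to $z_0$ that uses the slow arc of link $m$ exactly when $\sigma_m=1$. Then

$$|P_\sigma|=(C+1)(2^M-1)-\sigma.\tag{6}$$

Let $P_\sigma[j]$ be its initial segment ending at $j$. The *$\sigma$-age* of the firing of $j$ in round $t$ is $t-1-\delta(P_\sigma[j])$.

**Lemma 5.** *Let $j\ne z_{m+1}$ lie on the arc of link $m$ used by $P_\sigma$, at $\rho\ge0$ edges before $z_m$. Under the cyclic schedule, consider a firing of $j$ whose $\sigma$-age $\alpha$ satisfies*

$$0\le\alpha<\min\{D_m+\rho,\ D_{m+1}\}.\tag{7}$$

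*Its estimate is $|P_\sigma[j]|$, and its only minimizer is the predecessor of $j$ on $P_\sigma$.*

*Proof.* Let $Q\ne P_\sigma[j]$ be a path from $r$ to $j$ with $|Q|\le|P_\sigma[j]|$. By Lemma 3, it suffices to show that $\delta(Q)-\delta(P_\sigma[j])$ is at least the minimum in (7).

The path $Q$ uses one arc of each link $k>m$. In link $m$ it either follows $P_\sigma$, or *goes around* by taking the other arc to $z_m$ and then $\rho$ edges backwards. Going around has the following effect.

- If $\sigma_m=0$, it changes the length by $2\rho-2^m$ and the delay by $D_m+\rho$.
- If $\sigma_m=1$, it changes the length by $2\rho+2^m$ and the delay by $\rho-D_m$.

Suppose $Q$ agrees with $P_\sigma$ in all links $k>m$. Then it goes around, the length condition forces $\sigma_m=0$, and the extra delay is $D_m+\rho$.

Otherwise, let $k>m$ be the largest index at which they differ. If $Q$ used the fast arc there, it would reach $z_{m+1}$ with at least $2^{m+1}$ extra edges. It could regain at most $2^m$ of them, contrary to the length condition. So $Q$ uses the slow arc. Since $D_{i+1}\ge2D_i$, it reaches $z_{m+1}$ with extra delay at least

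$$D_k-\sum_{m<i<k}D_i\ge D_{m+1}.$$

Link $m$ reduces this only if $Q$ goes around and $\sigma_m=1$. Even then, at least $D_{m+1}+\rho-D_m\ge D_m+\rho$ remains. ∎

### C. An Amplifier

The filter requires reports to move to ever smaller estimates. This does not stop them from traveling in a circle, provided the estimates on the circle keep falling. The next network arranges this.

The *amplifier* is a padded network whose core begins with a chain of $K\ge1$ links $L(3,5)$ from $r$ to a node $z$. It has six further *ring nodes* $y,p,x,v,u,q$, joined by the three paths

$$y-p-x,\qquad y-q-x,\qquad y-u-v-x.$$

Three internally disjoint *connectors* lead from $z$ to $y$, $u$ and $x$. Their lengths are $6$, $5$ and $3$, and their delays are $0$, $1$ and $2$, respectively. To obtain these delays, call the last $\beta$ interior nodes of the connector with delay $\beta$ *late*, and use this order in each round:

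1. the chain;
2. the interior connector nodes that are not late, moving away from $z$;
3. the ring nodes in the order $y,p,x,v,u,q$;
4. the late nodes, moving towards $z$.

Ring nodes have smaller identifiers than all other nodes, and $q$ has a smaller identifier than $p$. The core has $12K+18$ nodes. The network has maximum degree five. It is planar, since the ring can be drawn with $y$, $u$ and $x$ on one face.

**Lemma 6.** *Put $Z_k=9K-5k$. Under the cyclic schedule and the least-identifier rule, the ring nodes produce the following states for $0\le k\le K$. Each entry shows the estimate minus $Z_k$, followed by the constraining node. An asterisk denotes a connector node.*

| Round | $y$ | $p$ | $x$ | $v$ | $u$ | $q$ |
|---|---|---|---|---|---|---|
| $3k+1$ | $6,\ast$ | $7,y$ | $8,p$ | $9,x$ | $7,y$ | $7,y$ |
| $3k+2$ | $6,\ast$ | $7,y$ | $8,q$ | $8,u$ | $5,\ast$ | $7,y$ |
| $3k+3$ | $6,u$ | $7,y$ | $3,\ast$ | $4,x$ | $5,v$ | $4,x$ |

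*Proof.* A path from $r$ to $z$ with $k$ slow arcs has length $Z_k$ and delay $3k$. Define the *offer* to $y$, $u$ or $x$ as the minimum in (5) over paths ending with that node's connector. Relative to $Z_k$, the offers to $(y,u,x)$ in the three rounds are

$$(6,10,8),\qquad(6,5,8),\qquad(6,5,3).$$

When $k=0$, the entries $10$ and $8$ are replaced by $\infty$.

By (5), each ring node takes the smaller of its offer, if it has one, and one plus the least current value of $n$ among its ring neighbors. Before round $1$ all these values are infinite. For $k\ge1$, induction gives their values before round $3k+1$, relative to $Z_k$, as

$$(y,p,x,v,u,q)=(11,12,8,9,10,9).$$

In either case, updating from left to right yields the three rows. By Lemma 3 these values are the estimates. Ties go to ring nodes over connector nodes, and to $q$ over $p$, which gives the constraining nodes shown. ∎

## IV. Accumulates Under Asynchronous Schedules

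An *event* is either a firing or the initial state of a node. Its *level* is the estimate it produces. It is new or old according to the status of its node just after it.

The *inputs* of a firing of $i$ are the latest events of the nodes in $C_i$. The inputs of the initial event of $i$ are the initial events of its children in the initial tree. A *route from $e$* is a sequence $e=e_0,\dots,e_k$, with $k\ge0$, in which each event after the first is an input of its predecessor. Expanding (3) shows that

$$\text{the accumulate produced by }e\text{ is the number of routes from }e.\tag{8}$$

### A. Lower Bounds

We begin with the amplifier.

**Lemma 7.** *Under the least-identifier rule:*

*(i) For $N\ge60$, the source of an amplifier reaches an accumulate of at least $2^{\lfloor(N-36)/24\rfloor}$. The schedule is cyclic, except that one node fires one position early in rounds $4,7,\dots,3K+1$.*

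*(ii) There are padded networks with cyclic schedules in which the source reaches an accumulate of $\Omega(N^2)$.*

*Proof.* Let $A_k$ be the accumulate of $u$ after round $3k$. Write $i_t$ for the firing of $i$ in round $t$, and $e\to f$ when $e$ is an input of $f$.

For $1\le k\le K$, the event $u_{3k}$ has level $Z_k+10$ and constraining node $v$. Lemma 6 and the firing order give

$$u_{3k}\to v_{3k+1}\to x_{3k+2}\to q_{3k+2}\to y_{3k+3}\to u_{3k+3}.\tag{9}$$

Relative to $Z_k$, the levels along (9) are $10,9,8,7,6,5$, so every transfer passes the filter.

For (i), let $v$ fire just before $x$ in each round $3k+1$ with $1\le k\le K$. Neither estimate changes in these rounds, because $Z_{k-1}+3=Z_k+8$ and $Z_{k-1}+4=Z_k+9$. By Lemma 4, the table remains valid, and so does (9). Now $x$ reads the event $v_{3k+1}$ twice, and we also have

$$v_{3k+1}\to x_{3k+1}\to p_{3k+2}\to y_{3k+3}.\tag{10}$$

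Thus $y_{3k+3}$ receives at least $A_k$ from each of $p$ and $q$. Hence $A_{k+1}\ge2A_k$, and $A_{K+1}\ge2^K$.

For (ii), keep the cyclic order and attach $B$ leaves to $y$, firing after the rest of the core. By Lemma 3 they do not affect the table. Their firings in round $3k+2$ have level $Z_k+7$ and are inputs of $y_{3k+3}$. With (9), this gives $A_{k+1}\ge A_k+B$, so $A_{K+1}\ge KB$.

It remains to deliver $A_{K+1}$ to the source in both cases. The unique shortest path from $r$ to $v$ uses all slow arcs, the connector of $x$, and the edge $xv$. It has length $Z_K+4$ and delay $3K+2$. By Lemma 3, from round $3K+3$ onwards every node on it has its true distance as estimate, and every node on it other than $r$ is constrained by its predecessor. The event $u_{3K+3}$ has level $Z_K+5$ and is an input of $v_{3K+4}$. Each earlier node of the path then receives at least $A_{K+1}$ at its next firing, ending with $r$.

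Take $K=\lfloor(N-36)/24\rfloor$ in (i). Take $K=\lfloor(N-72)/48\rfloor$ and $B=\lfloor N/4\rfloor$ in (ii). In each case the core has at most $N/2$ nodes. ∎

Without rounds, each doubling can be replaced by multiplication by a constant fraction of $N$.

**Lemma 8.** *Let $N\ge22$ and $m=\lfloor(N-2)/10\rfloor$. Under the least-identifier rule, there is a padded network with a fair schedule in which the source reaches an accumulate of at least $m^m$.*

*Proof.* Put $K=m-1$. The core contains a path $r=w_0,\dots,w_{2K}$, two hubs $H_0,H_1$, two sets $R_0,R_1$ of $m$ relays each, and gates $g_0,\dots,g_K$. Subscripts of hubs and relay sets are read modulo $2$. Every relay is adjacent to both hubs, and $g_k$ is adjacent to $w_{2k}$ and $H_k$. Relays have smaller identifiers than gates.

The core has $5m+1\le N/2$ nodes. A core node that has not fired has estimate at least $5m+1>2K+3$.

First fire $w_0,\dots,w_{2K}$, giving $\hat d_{w_i}=i$. For $k=K,K-1,\dots,0$ we reach a state with these properties:

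- Each gate $g_i$ with $i\ge k$ has estimate $2i+1$, and the other gates have not fired.
- The hub $H_k$ has estimate $2k+2$, and the other hub has estimate at least $2k+2$.
- Every relay in $R_k$ has estimate $2k+3$, constraining node $H_k$, and accumulate at least $m^{K-k}$. The other relays have estimates at least $2k+3$.

For $k=K$, fire $g_K$, then $H_K$, then the relays in $R_K$.

To pass from $k\ge1$ to $k-1$, fire $g_{k-1}$ and then $H_{k-1}$. Their estimates become $2k-1$ and $2k$. Next, for each $b\in R_{k-1}$ in decreasing order of identifier, fire

$$b,\quad H_k,\quad b.$$

The first firing gives $b$ estimate $2k+1$ and constraining node $H_{k-1}$. At the second, the minimizers of $H_k$ are $g_k$ and the relays of $R_{k-1}$ treated so far. So $H_k$ keeps estimate $2k+2$, chooses $b$, and collects at least $m^{K-k+1}$ from $R_k$. The third firing passes this amount to $b$. After all of $R_{k-1}$ has been treated, the properties hold for $k-1$.

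From the state for $k=0$, fire $H_0$, $g_0$ and $r$. This delivers at least $m^{K+1}=m^m$ to $r$. Continue the schedule in any fair way. ∎

The last two lemmas exploit ties. The routes we use in the counter meet no ties at all.

**Lemma 9.** *Fix $W\ge0$. For every tie-breaking rule and every filter of patience $W$, the source of a suitable counter reaches an accumulate of (i) $\Omega(N^{3/2})$ under a cyclic schedule, and (ii) $\Omega(N^2)$ under a round-based schedule. The implied constants depend only on $W$.*

*Proof.* For each $\sigma$ we select one firing of each node of $P_\sigma$, proceeding from $z_0$ to $r$. Let $\alpha(j)$ be the $\sigma$-age of the firing selected at $j$.

Suppose $i$ is the predecessor of $j$ on $P_\sigma$. In the cyclic order, the first firing of $i$ after the round $t$ firing of $j$ occurs in round $t+\delta(j,i)$. By (4), its $\sigma$-age is larger by exactly one.

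**Selection for (i).** Take $C=2^M+W+2$. Start with $\alpha(z_0)=W+1+\sigma$, and always select the next firing of the predecessor. For $0\le m\le M$,

$$\begin{aligned}\alpha(z_m)&=W+1+\sigma+C(2^m-1)+\sum_{k<m}(1-\sigma_k)2^k\\ &\le W+2^M+C(2^m-1)=D_m-1,\end{aligned}$$

with equality when $m=M$.

**Selection for (ii).** Take $C=W+3$ and start with $\alpha(z_0)=W+1$. The *block* of link $m$ consists of the first $2^m+1$ interior nodes of its fast arc. These are consecutive in the cyclic order.

Select firings as before, except that across the $2^m$ edges inside a block we select a firing in the same round. These edges have delay $0$ along $P_\sigma$, so the $\sigma$-age does not change across them. Either arc of link $m$ now adds exactly $C2^m$ to the age. Hence

$$\alpha(z_m)=W+1+C(2^m-1)=D_m-1.$$

**The selected firings form routes.** In both cases the age rises by $0$ or $1$ on each edge. For $j$, $m$ and $\rho$ as in Lemma 5, we therefore have

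$$\alpha(j)\le\alpha(z_m)+\rho<D_m+\rho,\qquad \alpha(j)\le\alpha(z_{m+1})<D_{m+1}.$$

Also $\alpha(j)\ge W+1$. So (7) holds for the selected firing of $j$ and for its previous $W+1$ firings. All of them have estimate $|P_\sigma[j]|$, with the predecessor of $j$ as the only minimizer. In particular, no selected firing changes an estimate.

In case (ii), reverse each block in every round in which its firings are selected for some $\sigma$. By Lemma 4 this changes no estimates or minimizers. It also preserves the relative order of the endpoints of every edge not inside a block.

Thus, in both cases, the selected firing of $j$ is its latest event when the selected firing of its predecessor occurs. The conditions of Definition 3 hold, so the former is an input of the latter.

The latest firings of all $B$ leaves are inputs of the selected firing of $z_0$. Indeed, each leaf has seen the estimate $|P_\sigma|$ at $z_0$ in its last $W+1$ firings.

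**Counting.** In both cases $\alpha(r)=D_M-1$, so the selected firing of $r$ is in round $D_M$ for every $\sigma$. Different choices of $\sigma$ and of the leaf give different routes from this firing. By (8), its accumulate is at least $B2^M$.

Take $B=\lfloor N/4\rfloor$ and the largest $M$ with $(2C+1)2^M\le N/4$. Then $2^M=\Theta(\sqrt N)$ in case (i), and $2^M=\Theta(N)$ in case (ii). ∎

### B. Upper Bounds

We return to arbitrary graphs and to the filter (2). Along a route, the level rises by one at each step and time does not increase.

**Lemma 10.** *For every tie-breaking rule, each accumulate is at most $N^{2N}$ under a fair schedule, $N^24^N$ under a round-based schedule, and $3N^2$ under a cyclic schedule.*

*Proof.* A route has at most $N$ new events, since their levels are distinct and lie in $\{0,\dots,N-1\}$. It has at most one old event of each node $j$. Otherwise the earlier of two such events would have the larger level, although $o_j$ never decreases. So a route has at most $2N$ events. Each event has at most $N-1$ inputs, and (8) gives the first bound.

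Under a round-based schedule, an input of an event in round $t$ lies in round $t$ or $t-1$. The routes from a fixed event $e$ therefore meet at most $2N$ rounds and $2N^2$ events. An event in round $t$ can be an input only of the events of its constraining node in rounds $t$ and $t+1$. A route from $e$ is thus determined by its last event, whose level fixes its length, and at most $2N-1$ binary choices. This gives $2N^2\cdot2^{2N-1}=N^24^N$.

Under a cyclic schedule, every firing is an input of at most one event, and every initial event is an input of at most one firing. We may assume $e$ is a firing. A route consisting only of firings is determined by its last event, so there are at most $2N^2$ such routes. Any other route is determined by its first initial event and by its continuation in the initial tree. There are at most $N$ choices for each, giving $3N^2$ routes in total. ∎

Sticky rules prevent a node from being counted twice at the same level.

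**Lemma 11.** *Use a sticky rule and any schedule, and fix an event $e$. For each node $j$ and level $\ell$, at most one route from $e$ ends at an event of $j$ with level $\ell$. Moreover, at most one route from $e$ ends at an old event of $j$. Consequently every accumulate is at most $N(N+1)$.*

*Proof.* We first show that if an event $f$ of $j$ with level $\ell$ lies on a route from $e$, then

$$\hat d_j\le\ell\quad\text{from the time of }f\text{ to the time of }e.\tag{11}$$

Use induction along the route, the case $f=e$ being trivial. Let $f$ be an input of the preceding event $f'$, which belongs to a node $i$. Node $j$ does not fire between $f$ and $f'$. From $f'$ until $e$ we have $\hat d_i\le\ell-1$, so every firing of $j$ in that period produces at most $\ell$. This proves (11).

We prove the first assertion by induction on $\ell$. At the level of $e$ there is only the trivial route. Suppose two routes end at events $f_1,f_2$ of $j$ at a higher level $\ell$, with $f_1$ no later than $f_2$. Let $f_1'$ be the event preceding $f_1$ on its route, and let $i$ be its node.

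By Lemma 1, $o_j\ge\ell$ from $f_1$ onwards and $n_j\ge\ell$ up to $f_2$. Hence $\hat d_j\ge\ell$ throughout this interval. Any firing of $j$ after $f_1$, up to and including $f_2$, comes after $f_1'$. By (11) it sees $\hat d_i\le\ell-1$. So $i$ is a minimizer, and the sticky rule keeps it.

Both routes therefore have an event of $i$ at level $\ell-1$ in their penultimate position. By induction they coincide up to that event. It has only one input at $j$, so the routes are equal.

Next suppose two old events of $j$ lie on routes from $e$. The later one has level at least that of the earlier by Lemma 1, and at most that level by (11). The first assertion then gives the second. Since new events have at most $N$ possible levels, at most $N+1$ routes end at each node. ∎

Under a cyclic schedule, a node can be counted at many levels only if it stays at those levels for a long time.

**Lemma 12.** *Under a sticky rule and a cyclic schedule, every accumulate is at most $N(\sqrt{2N}+3)$.*

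*Proof.* Let $f$ be a new event of $j$ in round $t$, with level $\ell$. Let $b(f)$ be the first round after which $n_j=\ell$, and call $t-b(f)$ the *age* of $f$. Call $f$ *fresh* if the firing of $j$ in round $b(f)$ is already new.

A new event of $j$ that is not fresh has the level at which $j$ first became new. By Lemma 11, at most two routes from a given event $e$ end at events of $j$ that are old, or new but not fresh.

We claim that if a fresh event $f$ is an input of $f'$, then $f'$ is fresh and

$$\operatorname{age}(f')=\operatorname{age}(f)+1.\tag{12}$$

Here $\ell\ge1$, so $j\ne r$. Put $b=b(f)$, and let $i$ be the constraining node chosen by $j$ in round $b$. At that moment $\hat d_i=\ell-1$ and $o_i\ge o_j-1>\ell-1$. Thus the event of $i$ in round $b-\delta(i,j)$ is new and has level $\ell-1$.

From then on $\hat d_i\le\ell-1$, while $\hat d_j=\ell$ in rounds $b,\dots,t$. The sticky rule therefore keeps $i$. Hence $f'$ is a new event of $i$, at level $\ell-1$ and in round $t+\delta(j,i)$.

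If $n_i$ had equaled $\ell-1$ before round $b-\delta(i,j)$, then $n_j$ would have been at most $\ell$ before round $b$, which is impossible. So $b(f')=b-\delta(i,j)$ and $f'$ is fresh. Equation (12) now follows from (4).

By (12), age plus level is the same for all fresh events on routes from $e$. Suppose $k\ge1$ of these routes end at fresh events of one node $j$. Their levels are distinct by Lemma 11, so their ages are distinct. An event of age $\alpha$ accounts for $\alpha+1$ rounds during which $n_j$ equals its level.

By (5), $n_j$ has its final value from round $N$ onwards. Discard the event of smallest level. The other $k-1$ events account for disjoint sets of rounds before round $N$, and these sets have distinct positive sizes. Therefore $k(k-1)/2\le N$, so $k\le\sqrt{2N}+1$. Adding the two remaining routes and summing over $j$ completes the proof. ∎

### C. The Worst Case

Combining the two sets of bounds gives our main theorem.

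**Theorem 2.** *Let Assumption 1 hold, and let nodes fire one at a time according to (1)–(3). The largest accumulate, over all $N$ node networks, identifiers, pairs of sources and schedules of the given class, grows as follows.*

| Tie-breaking | Cyclic | Round-based | Fair |
|---|---|---|---|
| Least identifier | $\Theta(N^2)$ | $2^{\Theta(N)}$ | $N^{\Theta(N)}$ |
| Sticky | $\Theta(N^{3/2})$ | $\Theta(N^2)$ | $\Theta(N^2)$ |

*Each lower bound is attained at the new source, with the old source farthest from it. The lower bounds of the second row hold for every tie-breaking rule and every filter of fixed patience.*

*Proof.* In the first row, the lower bounds are Lemma 7(ii), Lemma 7(i) and Lemma 8, and the upper bounds are Lemma 10. In the second row, the lower bounds follow from Lemma 9, since round-based schedules are fair. The upper bounds are Lemmas 12 and 11. All the examples are padded, so $s$ is farthest from $r$. ∎

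## V. Conclusion

The linear guarantee of monotonic filtering depends on synchrony. Fixed phase differences alone force a worst-case count of $\Omega(N^{3/2})$, whatever the tie-breaking rule and for any fixed patience. Once the order can vary between rounds, tie-breaking decides between quadratic and exponential error. Keeping the current parent on ties needs no extra communication, and it is optimal up to a constant factor among all tie-breaking rules and filters of fixed patience, in each of the three classes of schedules.

These are worst-case results, and we make no claim about random schedules. The upper bounds assume that every firing reads current states, so they do not cover message delays. The constants in the exponents also remain open. For round-based schedules with least-identifier ties, our bounds place the base of the exponential between $2^{1/24}$ and $4$.
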